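# A SELF-TUNING INERTIAL EXTRAGRADIENT METHOD FOR PSEUDOMONOTONE EQUILIBRIUM PROBLEMS THAT ACCELERATES IN THE PRESENCE OF A LOCAL POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a feedback rule for the inertial and anchoring parameters of the self-adaptive subgradient extragradient method. Consider a solvable pseudomonotone equilibrium problem in a Hilbert space, under the usual convexity, Lipschitz-type and weak semicontinuity assumptions. The iterates converge strongly to its minimum-norm solution. If, in addition, the bifunction is cyclically monotone near that solution and the step-size parameter satisfies $\mu<1/9$, then the same iteration has Nesterov's rate: the potential gap is $o(n^{-2})$ and the residual is $o(n^{-1})$. The method uses neither the potential nor the Lipschitz-type constants, and it does not need to know which case occurs. The proof rests on a convergence criterion that contains a theorem of Thang and Tuan. Examples show that their parameter rule guarantees no rate $O(n^{-1-\delta})$ with $\delta>0$, and that the exponent $2$ is optimal for gradient-span methods.

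**Keywords:** equilibrium problem; pseudomonotone bifunction; subgradient extragradient method; Nesterov acceleration; minimum-norm solution; strong convergence.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:H\times H\to\mathbb R$ vanishes on the diagonal of $C\times C$. We study the equilibrium problem (**EP**):

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0\quad \forall y\in C. \tag{1}$$

Its solution set is written $EP(f,C)$. Convex programs, variational inequalities and Nash games can all be put in this form [6, 14].

Extragradient methods for (1) go back to Flåm and Antipin [9] and Quoc et al. [18]. Their second subproblem can be posed on a half-space [7, 12], and their step sizes can be chosen adaptively [24]. Inertial versions were studied in [21, 23].

Thang and Tuan [22] applied such a step at the point

$$w_n=(1-\alpha_n)\big(x_n+\theta_n(x_n-x_{n-1})\big).$$

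For pseudomonotone Lipschitz-type bifunctions, their Theorem 3.1 gives strong convergence to the minimum-norm solution when

$$\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad \theta_n\|x_n-x_{n-1}\|=o(\alpha_n). \tag{2}$$

No rate is proved there. Conditions (2) are customary for anchored inertial methods, but they make the inertial term negligible beside the anchoring term. Example 4.2 shows that, even on the real line, they prevent the acceleration for which inertia is introduced.

More is known for convex minimization. Nesterov's extrapolation, in which $\theta_n\to1$, gives the rates $O(n^{-2})$ and $o(n^{-2})$ for the objective values [4, 5, 15]. Attouch and László [3] added a Tikhonov term of order $n^{-2}$ and obtained a subsequence converging to the minimum-norm minimizer. Karapetyants and László [11] obtained full strong convergence with rate $O(n^{-p})$, $p<2$. The critical case $p=2$ was recently settled by Shehu [20] and in [25].

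These results assume a convex objective from the outset. Prescribed coefficients $\theta_n\to1$ can make the extragradient iteration diverge on a monotone problem (Example 4.4). The accelerated method of Chen et al. [8] covers monotone variational inequalities, but the gradient part of the operator must be supplied separately. This leads to the following question.

*Can one extragradient iteration, with no structural information about $f$, converge strongly on the whole class treated in [22] and also attain Nesterov's rate whenever the problem has a convex potential?*

We show that it can. We keep the two subproblems and the step-size rule of [22], and compute $\alpha_n$ and $\theta_n$ from the lengths of earlier steps. Theorem 3.2, our main result, has two parts.

* Under the hypotheses of [22], the iterates converge strongly to the minimum-norm solution $u$, and the best residual is $o(n^{-1/2})$.
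* If also $\mu<1/9$ and $f$ has a potential $g$ on some neighbourhood of $u$ in $C$, then the feasible iterates $y_n$ satisfy $g(y_n)-g(u)=o(n^{-2})$, and the last residual is $o(n^{-1})$.

The rates are asymptotic and are not claimed to be uniform over problems. In the second part $f$ need not be monotone away from $u$, so this part also reaches problems outside the setting of [20, 25]. We know of no earlier method with both guarantees.

Section 2 contains definitions and auxiliary lemmas. The algorithm is stated and analysed in Section 3. Section 4 compares it with other parameter choices on explicit problems.

## 2 Preliminaries

We write $a^+=\max\{a,0\}$. Constants in $O(\cdot)$ may depend on the problem and on the run, but never on the iteration index.

**Definition 2.1.** The bifunction $f$ is called

1. *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
2. *pseudomonotone* on $C$ if, for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$;
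3. *of Lipschitz type* on $H$ if, for some $c_1,c_2>0$ and all $x,y,z\in H$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2.$$

**Definition 2.2.** Let $C_0\subset C$ be closed and convex. A function $g:C_0\to\mathbb R$ is a *potential* of $f$ on $C_0$ if

$$f(x,y)\le g(y)-g(x)\qquad\forall x,y\in C_0. \tag{3}$$

A potential exists exactly when $f$ is *cyclically monotone* on $C_0$, that is, when the sum of its values around every finite cycle in $C_0$ is nonpositive (see [10]). Only (3) is used below.

**Lemma 2.1** ([17, Proposition 3.61]). *A point $x$ of a closed convex set $D\subset H$ minimizes a continuous convex function $\varphi:H\to\mathbb R$ over $D$ if and only if $0\in\partial\varphi(x)+N_D(x)$, where $N_D$ is the normal cone.*

Given $\alpha_n\in(0,1)$ and $\theta_n\in[0,1]$, put

$$\beta_n=(1-\alpha_n)\theta_n,\qquad A_0=0,\qquad A_n=\alpha_n+\beta_nA_{n-1}. \tag{4}$$

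Thus $A_n$ is the anchoring weight accumulated through inertia. We use two conditions.

**(B1)** $\alpha_n\to0$ and $\sum A_n=\infty$.

**(B2)** Either $\sup_n\theta_n<1$ or $\sup_n(\alpha_{n+1}^{-1/2}-\alpha_n^{-1/2})<\infty$.

The next lemma takes the place of the first-order recursion lemma of [19].

**Lemma 2.2.** *Assume (B1) and (B2). Let $h_n\ge0$ and $d_n=h_n-h_{n-1}$ satisfy, for all large $n$,*

$$d_{n+1}\le\beta_nd_n-\alpha_n(h_n-b_n),\qquad \beta_nd_n^+\le\delta_n\sqrt{\alpha_nh_n}, \tag{5}$$

*where $\limsup b_n\le0$ and $0\le\delta_n\to0$. Then $h_n\to0$.*

*Proof.* Put $r_n=(1-\sup_j\theta_j)^{-1}$ in the first case of (B2), and $r_n=\alpha_n^{-1/2}$ in the second. There is $L>0$ with

$$r_n\sqrt{\alpha_n}\le L,\qquad 1+\beta_{n+1}r_{n+1}-r_n\le Lr_n\sqrt{\alpha_n},\qquad \sum r_n\alpha_n=\infty.$$

The divergence follows from $\sum A_n\le\sum r_n\alpha_n$ in the first case, and from $r_n=O(n)$ in the second.

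Set $q_n=\beta_nd_n^+$ and $W_n=h_n+r_nq_n\ge0$. Fix $\varepsilon>0$. Take $N$ so large that, for $n\ge N$, (5) holds, $b_n\le\varepsilon/2$ and $L\delta_n\le\sqrt\varepsilon/4$. For $n\ge N$ there are three cases.

(a) If $h_n<\varepsilon$, then $h_{n+1}\le\varepsilon+\delta_n\sqrt\varepsilon$. After enlarging $N$, this gives $W_{n+1}\le h_{n+1}+L\delta_{n+1}\sqrt{h_{n+1}}\le2\varepsilon$.

(b) If $h_n\ge\varepsilon$ and $d_{n+1}\le0$, then $W_{n+1}=h_{n+1}\le W_n$.

(c) If $h_n\ge\varepsilon$ and $d_{n+1}>0$, then $d_{n+1}\le q_n-\alpha_nh_n/2$, and

$$\begin{aligned}W_{n+1}-W_n&=(1+\beta_{n+1}r_{n+1})d_{n+1}-r_nq_n\\&\le r_n(d_{n+1}-q_n)+Lr_n\sqrt{\alpha_n}\,q_n\\&\le r_n\alpha_n\big(-h_n/2+L\delta_n\sqrt{h_n}\big)\le-\varepsilon r_n\alpha_n/4.\end{aligned}$$

Hence $\limsup h_n\le2\varepsilon$, provided that $h_n<\varepsilon$ for some $n\ge N$.

Suppose instead that $h_n\ge\varepsilon$ for all $n\ge N$. Case (c) cannot persist, because $\sum r_n\alpha_n=\infty$. So $d_m\le0$ for some $m>N$, and then $d_{m+1}<0$ by (5). Choose $c\in(0,\varepsilon/2]$ with $d_{m+1}\le-cA_m$. By (4), (5) and induction, $d_{n+1}\le-cA_n$ for all $n\ge m$. Then $h_n\to-\infty$ by (B1), which is impossible. ∎

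We also need to control the motion of a Tikhonov minimizer. Comparing iterates with this moving point is a standard device; see [3, 11].

**Lemma 2.3.** *Let $C_0$ be closed and convex, and let $G:C_0\to[0,\infty)$ be convex and lower semicontinuous, with $G(u)=0$ for some $u\in C_0$. For $\nu>0$, let $p(\nu)$ and $m(\nu)$ be the minimizer and the minimum of $\Phi_\nu=\nu G+\|\cdot\|^2$ on $C_0$. Suppose that $\nu_n>0$ and*

$$\eta_n:=\Big|\frac{\nu_n}{\nu_{n-1}}-1\Big|\to0,\qquad \sum\Big(1-\frac{\nu_n}{\nu_{n-1}}\Big)^+<\infty.$$

*Then there is a summable sequence $\zeta_n\ge0$ such that, for all large $n$ and all $y\in C_0$, $z\in H$,*

$$\Phi_{\nu_n}(y)-m(\nu_n)+\tfrac12\|z-p(\nu_n)\|^2\le(1+3\eta_n)\Big[\Phi_{\nu_{n-1}}(y)-m(\nu_{n-1})+\tfrac12\|z-p(\nu_{n-1})\|^2\Big]+\zeta_n.$$

*Proof.* The function $m$ is concave and nondecreasing, and $\|p(\nu)\|^2\le m(\nu)\le\|u\|^2$. Write $\nu=\nu_{n-1}$, $\nu'=\nu_n$, $p=p(\nu)$, $p'=p(\nu')$ and $\Gamma=\Phi_\nu(y)-m(\nu)$. We may assume that $\eta:=\eta_n\in(0,1/3]$.

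Let $\nu'>\nu$. Then

$$(\nu-\nu'/2)G(y)=\Phi_\nu(y)-\Phi_{\nu'/2}(y)\le\Gamma+m(\nu)-m(\nu'/2).$$

The slope of $m$ on $[\nu'/2,\nu]$ is at most its slope on $[\nu/2,\nu'/2]$. Therefore

$$(\nu'-\nu)G(y)\le\frac{2\eta}{1-\eta}\Gamma+2\big(m(\nu'/2)-m(\nu/2)\big).$$

If instead $\nu'<\nu$, concavity gives $m(\nu)-m(\nu')\le2(m(\nu/2)-m(\nu'/2))$. So in both cases

$$\Phi_{\nu'}(y)-m(\nu')\le(1+3\eta)\Gamma+2|m(\nu'/2)-m(\nu/2)|. \tag{6}$$

By strong convexity, both $\Phi_\nu(p')-\Phi_\nu(p)$ and $\Phi_{\nu'}(p)-\Phi_{\nu'}(p')$ are at least $\|p-p'\|^2$. Adding them with weights $\nu'$ and $\nu$ gives

$$(\nu+\nu')\|p-p'\|^2\le(\nu'-\nu)(\|p'\|^2-\|p\|^2).$$

Thus $\|p(\cdot)\|$ is nondecreasing. With $e=\big|\|p'\|^2-\|p\|^2\big|$, we get $\|p-p'\|^2\le\eta e$. Since $e\le2\|u\|\|p-p'\|$, we also get $e\le4\eta\|u\|^2$. Young's inequality yields

$$\tfrac12\|z-p'\|^2\le\tfrac12(1+\eta)\|z-p\|^2+e. \tag{7}$$

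Let $\psi(\nu)=\|p(\nu)\|^2+2m(\nu/2)$, a sum of two bounded nondecreasing functions. By (6) and (7), the asserted inequality holds with $\zeta_n=|\psi(\nu_n)-\psi(\nu_{n-1})|$.

If $\nu'<\nu$, then $m(\nu'/2)\ge(1-\eta)m(\nu/2)$, so $\psi(\nu)-\psi(\nu')\le6\eta\|u\|^2$. The decreases of the bounded sequence $\psi(\nu_n)$ are therefore summable. Hence $\sum\zeta_n<\infty$. ∎

## 3 Main results

In the following algorithm, Step 1 is the new rule. Steps 2 and 3 are those of [22], with the step size of [24].

**Algorithm 3.1.**

**Initialization:** Choose $x_0,x_1\in H$, $\tau_1>0$, $R>0$, $\mu\in(0,1)$ and a summable sequence $\lambda_n\ge0$. Put $t_1=4$, $A_0=M_0=0$, $K_0=1$ and $n=1$.

**Step 1.** With $\Delta_n=x_n-x_{n-1}$, compute

$$\alpha_n=\frac1{t_n^2},\qquad M_n=\max\Big\{M_{n-1},\frac{\|\Delta_n\|^2}{\alpha_n^2}\Big\},\qquad K_n=K_{n-1}+\alpha_n(M_n-M_{n-1}),$$

$$\theta_n=\min\Big\{1-\frac2{t_n},\ \frac{R\alpha_n}{K_n\|\Delta_n\|^2}\Big\},$$

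$$A_n=\alpha_n+(1-\alpha_n)\theta_nA_{n-1},\qquad t_{n+1}=t_n\Big(1+\frac{A_n}{20}\Big).$$

The second entry in the minimum is $+\infty$ if $\Delta_n=0$.

**Step 2.** Compute

$$s_n=x_n+\theta_n\Delta_n,\qquad w_n=(1-\alpha_n)s_n,\qquad y_n=\operatorname*{argmin}_{y\in C}\Big\{\tau_nf(w_n,y)+\tfrac12\|y-w_n\|^2\Big\}.$$

**Step 3.** Take $v_n\in\partial f(w_n,\cdot)(y_n)$ with $w_n-\tau_nv_n-y_n\in N_C(y_n)$, and compute

$$T_n=\{z\in H:\langle w_n-\tau_nv_n-y_n,z-y_n\rangle\le0\},$$

$$x_{n+1}=\operatorname*{argmin}_{y\in T_n}\Big\{\tau_nf(y_n,y)+\tfrac12\|y-w_n\|^2\Big\}.$$

Put

$$\rho_n=\big(\|w_n-y_n\|^2+\|x_{n+1}-y_n\|^2\big)^{1/2},\qquad D_n=f(w_n,x_{n+1})-f(w_n,y_n)-f(y_n,x_{n+1}),$$

$$\tau_{n+1}=\begin{cases}\min\{\mu\rho_n^2/(2D_n),\ \tau_n+\lambda_n\}&\text{if }D_n>0,\\ \tau_n+\lambda_n&\text{otherwise.}\end{cases}$$

Increase $n$ by one and go to Step 1.

We call $\rho_n$ the *residual*. If it vanishes, then $y_n$ solves (1). We do not stop in that event, since this solution need not have minimum norm.

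**Condition 3.1.** The set $EP(f,C)$ is nonempty, and:

(A1) $f$ is pseudomonotone on $C$;

(A2) $f$ is of Lipschitz type on $H$;

(A3) either $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$, or $f$ is monotone on $C$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous on $H$ for each $x\in H$.

The hypotheses of [22] imply Condition 3.1.

**Remark 3.1.** A finite lower semicontinuous convex function on $H$ is continuous. So $v_n$ exists by Lemma 2.1, and $C\subset T_n$.

**Remark 3.2.** We recall the usual Minty argument. Let $z\in C$ satisfy $f(y,z)\le0$ for all $y\in C$. For $y\in C$ and $r\in(0,1)$, conditions (A4) and (A2) give

$$rf(z,y)\ge f\big(z,z+r(y-z)\big)\ge-(c_1+c_2)r^2\|y-z\|^2.$$

Dividing by $r$ and letting $r\to0$ shows that $z\in EP(f,C)$. With (A1), it follows that $EP(f,C)=\bigcap_{y\in C}\{z\in C:f(y,z)\le0\}$. This set is closed and convex. We denote its element of minimum norm by $u$.

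Moreover,

$$C\ni z_k\rightharpoonup z\ \text{ and }\ \liminf_k f(z_k,y)\ge0\ \ \forall y\in C\quad\Longrightarrow\quad z\in EP(f,C). \tag{8}$$

Under the first alternative of (A3) this is immediate. Under the second, $f(y,z)\le\liminf f(y,z_k)\le\liminf(-f(z_k,y))\le0$, and the preceding argument applies.

The next lemma is essentially contained in [22, 24]. It holds however the points $w_n\in H$ are chosen.

**Lemma 3.1.** *Under Condition 3.1, $\sum|\tau_{n+1}-\tau_n|<\infty$ and $\tau_n$ has a positive limit. Hence $\mu_n:=\mu\tau_n/\tau_{n+1}\to\mu$. Furthermore,*

$$\|x_{n+1}-z\|^2\le\|w_n-z\|^2-(1-\mu_n)\rho_n^2+2\tau_nf(y_n,z)\qquad\forall z\in C. \tag{9}$$

*Proof.* By (A2), $D_n\le c\rho_n^2$ with $c=\max\{c_1,c_2\}$. Thus $\min\{\tau_n,\mu/(2c)\}\le\tau_{n+1}\le\tau_n+\lambda_n$, which gives the assertions on $\tau_n$.

The optimality of $x_{n+1}$ on $T_n\supset C$ gives

$$\tau_n\big(f(y_n,z)-f(y_n,x_{n+1})\big)\ge\langle w_n-x_{n+1},z-x_{n+1}\rangle.$$

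The choice of $v_n$ and the inclusion $x_{n+1}\in T_n$ give

$$\tau_n\big(f(w_n,x_{n+1})-f(w_n,y_n)\big)\ge\langle w_n-y_n,x_{n+1}-y_n\rangle.$$

Adding and expanding the inner products, we obtain

$$2\tau_nf(y_n,z)+2\tau_nD_n\ge\rho_n^2+\|x_{n+1}-z\|^2-\|w_n-z\|^2.$$

Finally, $2\tau_nD_n\le\mu_n\rho_n^2$ by the definition of $\tau_{n+1}$. ∎

We first prove a convergence criterion for general parameters. It allows $\theta_n\to1$ and $\sum\alpha_n<\infty$, both of which occur in the accelerated case.

**Theorem 3.1.** *Assume Condition 3.1. Run Steps 2 and 3 with any $\alpha_n\in(0,1)$ and $\theta_n\in[0,1]$, possibly depending on the iterates, and with $w_n=(1-\alpha_n)s_n+\alpha_na_n$, where $a_n\to0$ in $H$. Suppose that (B1), (B2) and*

**(B3)** $\theta_n\|x_n-x_{n-1}\|^2=o(\alpha_n)$

*hold. Then $x_n$, $w_n$ and $y_n$ converge strongly to $u$.*

*Proof.* Put $d_n(z)=\|x_n-z\|^2-\|x_{n-1}-z\|^2$. For every $z\in H$,

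$$\|s_n-z\|^2=\|x_n-z\|^2+\theta_nd_n(z)+\theta_n(1+\theta_n)\|\Delta_n\|^2. \tag{10}$$

Expand the squared norm of the convex combination $w_n-z$ and use $\|w_n-a_n\|^2\le(1-\alpha_n)\|s_n-a_n\|^2$. This gives

$$\|w_n-z\|^2\le(1-\alpha_n)\|s_n-z\|^2+\alpha_n\big(\|a_n-z\|^2-\|w_n-a_n\|^2\big). \tag{11}$$

**Claim 1.** *Let $\sigma=(1-\mu)/2$. The sequence $h_n=\|x_n-u\|^2$ satisfies (5), with $\delta_n\to0$ and*

$$b_n=\|a_n-u\|^2-\|w_n-a_n\|^2+\frac{2\theta_n\|\Delta_n\|^2}{\alpha_n}-\frac{\sigma\rho_n^2}{\alpha_n}. \tag{12}$$

By (A1), $f(y_n,u)\le0$. So (9) gives, for large $n$,

$$h_{n+1}\le\|w_n-u\|^2-\sigma\rho_n^2. \tag{13}$$

Inserting (10) and (11) yields the first inequality in (5). Since $d_n(u)\le2\sqrt{h_n}\|\Delta_n\|$ and $\beta_n\le\sqrt{\theta_n}$, the second holds with $\delta_n=2(\theta_n\|\Delta_n\|^2/\alpha_n)^{1/2}$. This tends to $0$ by (B3).

**Claim 2.** $\limsup b_n\le0$.

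Suppose that $b_n\ge\varepsilon>0$ along a subsequence. Along it,

$$\|w_n-a_n\|^2+\sigma\rho_n^2/\alpha_n\le\|u\|^2-\varepsilon+o(1).$$

Thus $w_n$ is bounded and $\rho_n\to0$ along this subsequence. Passing to a further subsequence, $w_n$ and $y_n$ converge weakly to a point $z\in C$ with $\|z\|^2\le\|u\|^2-\varepsilon$. For each $y\in C$, (9) gives, for large $n$ in the subsequence,

$$2\tau_nf(y_n,y)\ge\|x_{n+1}-y\|^2-\|w_n-y\|^2\to0.$$

By (8), $z\in EP(f,C)$. This contradicts the minimality of $\|u\|$.

Lemma 2.2 now gives $x_n\to u$. Hence $w_n\to u$. By (13), $\rho_n\to0$, so $y_n\to u$. ∎

**Remark 3.3.** Theorem 3.1 contains [22, Theorem 3.1]. If $\tilde\theta_n$ denotes the inertial coefficient used there, take $\theta_n=0$ and $a_n=(1-\alpha_n)\tilde\theta_n\Delta_n/\alpha_n$. Then (2) gives $a_n\to0$ and (B1)–(B3).

We can now state the main result.

**Theorem 3.2.** *Assume Condition 3.1, and let the sequences be generated by Algorithm 3.1.*

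*(i) For every $\mu\in(0,1)$, the sequences $x_n$, $w_n$ and $y_n$ converge strongly to the minimum-norm solution $u$, and*

$$\min_{n\le j\le2n}\rho_j=o(n^{-1/2}).$$

*(ii) Suppose in addition that $\mu<1/9$ and that, for some $r>0$, $f$ has a potential $g$ on $C_0=\{x\in C:\|x-u\|\le r\}$. Then $y_n\in C_0$ for large $n$, and*

$$0\le g(y_n)-g(u)=o(n^{-2}),\qquad \|x_{n+1}-x_n\|=o(n^{-1}),\qquad \sum n^2\rho_n^2<\infty.$$

*Moreover, $n^2\alpha_n$ stays between two positive constants, and $\theta_n=1-2\sqrt{\alpha_n}$ for all large $n$.*

*Proof.* Write $k_n=\|\Delta_n\|^2/\alpha_n$.

**Claim 1.** *Conditions (B1)–(B3) hold, and*

$$A_n\le1/t_n,\qquad 0<t_{n+1}-t_n\le1/20,\qquad \alpha_n\le10/n. \tag{14}$$

We have $A_1=\alpha_1\le1/t_1$. If $A_{n-1}\le1/t_{n-1}$, then $t_n-t_{n-1}\le1/20$, and

$$t_nA_n\le\frac1{t_n}+\frac{t_n-2}{t_{n-1}}\le\frac{t_n-1}{t_{n-1}}\le1.$$

This proves the first two bounds in (14), and also (B2). Since $A_n\ge\alpha_n$, we have $t_{n+1}^2\ge t_n^2+1/10$, which proves the third. As $t_n\to\infty$ and $t_{n+1}\le t_ne^{A_n/20}$, (B1) follows.

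The sequence $K_n$ is nondecreasing. If $K_n\to\infty$, then $\theta_nk_n\le R/K_n\to0$. Otherwise $\sum\alpha_n(M_n-M_{n-1})<\infty$, and Kronecker's lemma gives $k_n\le\alpha_nM_n\to0$. So (B3) holds in either case.

**Claim 2.** *Assertion (i) holds.*

Strong convergence follows from Claim 1 and Theorem 3.1 with $a_n=0$. In particular, $x_n,s_n,w_n,y_n$ are bounded.

For the residual we use weights of the kind introduced by Attouch and Cabot [2]:

$$\ell_n=1+\sum_{j>n}\beta_{n+1}\cdots\beta_j.$$

They appear only in the analysis. We have $1+\beta_{n+1}t_{n+1}\le t_{n+1}-1\le t_n$, so backward induction bounds every partial sum by $t_n$. Hence

$$1\le\ell_n\le t_n,\qquad \ell_{n-1}=1+\beta_n\ell_n.$$

For $n\ge2$ and $p\in H$, put $z_n=x_{n-1}+\ell_{n-1}\Delta_n$ and

$$E_n(p)=\|x_n-p\|^2+\beta_n\ell_nd_n(p)=\|z_n-p\|^2-\ell_{n-1}(\ell_{n-1}-1)\|\Delta_n\|^2. \tag{15}$$

Then $E_{n+1}(p)=\|x_n-p\|^2+\ell_nd_{n+1}(p)$, and so

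$$E_{n+1}(p)-E_n(p)=\ell_n\big(d_{n+1}(p)-\beta_nd_n(p)\big). \tag{16}$$

Since $\beta_n\ell_n\|\Delta_n\|\le\sqrt{\theta_nk_n}\to0$ and $|d_n(u)|=O(\|\Delta_n\|)$, we have $E_n(u)\to0$. Since $w_n\to u$, (12) reads $b_n=o(1)-\sigma\rho_n^2/\alpha_n$. Therefore (5) and (16) give

$$\sigma\ell_j\rho_j^2\le E_j(u)-E_{j+1}(u)+o(\alpha_j)\ell_j.$$

Sum over $n\le j\le2n$, divide by $\sum_{j=n}^{2n}\ell_j\ge n$, and use $\alpha_j\le10/n$. This gives $\min_{n\le j\le2n}\rho_j^2=o(1/n)$.

From now on we assume the hypotheses of (ii). On $C_0$ we have $g=\sup_{x\in C_0}[g(x)+f(x,\cdot)]$, so $g$ is convex and lower semicontinuous. Also $G:=g-g(u)\ge f(u,\cdot)\ge0$. In the notation of Lemma 2.3, put

$$\nu_n=2\tau_n/\alpha_n,\qquad \Phi_n=\Phi_{\nu_n},\qquad p_n=p(\nu_n),\qquad m_n=m(\nu_n).$$

For large $n$ we have $y_{n-1},y_n\in C_0$ and $\mu_{n-1},\mu_n\le1/9$. For such $n$, define

$$\Gamma_n=\Phi_n(y_n)-m_n\ge0,\qquad P_n=\|\Delta_n\|^2+\tfrac25\rho_{n-1}^2,$$

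$$V_{n+1}=\Gamma_n+t_n^2P_{n+1}+\tfrac12E_{n+1}(p_n),\qquad J_n=\tfrac16(1-\theta_n)k_n+\tfrac1{20}t_n^2\rho_n^2.$$

By (15),

$$V_n=\Big[\Gamma_{n-1}+\tfrac12\|z_n-p_{n-1}\|^2\Big]+\Big[t_{n-1}^2P_n-\tfrac12\ell_{n-1}(\ell_{n-1}-1)\|\Delta_n\|^2\Big]. \tag{17}$$

The second bracket is at least $\frac12t_{n-1}^2P_n$. Hence

$$V_{n+1}\ge\Gamma_n+\tfrac12t_n^2P_{n+1}\ge0. \tag{18}$$

Finally, let $\gamma_n=\ell_n\alpha_n\le1/t_n$ and $\xi_n=\alpha_{n-1}/\alpha_n-1$. By (14), $0<\xi_n\to0$.

**Claim 3.** *There are $N$, $L>0$ and a summable sequence $\zeta_n\ge0$ such that, with $\omega_n=\zeta_n+L\alpha_n$,*

$$(1+\gamma_n/2)V_{n+1}+J_n\le(1+3\xi_n+\zeta_n)V_n+\omega_n\qquad\forall n\ge N. \tag{19}$$

By Young's inequality,

$$\|y_n\|^2-\|w_n\|^2\le2\|y_n\|\rho_n\le\tfrac1{18}t_n^2\rho_n^2+O(\alpha_n).$$

Multiply (9) by $t_n^2$, and use this bound together with (3), (11) and $1-\mu_n\ge8/9$. We obtain, uniformly in $z\in C_0$,

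$$\Phi_n(y_n)-\Phi_n(z)\le t_n^2\Big[(1-\alpha_n)\|s_n-z\|^2-\|x_{n+1}-z\|^2-\tfrac56\rho_n^2\Big]+O(\alpha_n). \tag{20}$$

As in the analysis of [5], we apply this inequality at two points. The iterate $x_n$ may lie outside $C$, so the first point will be $y_{n-1}$.

Inequality (9) with $z=y_n$ gives $2\|x_{n+1}-y_n\|^2\le\mu_n\rho_n^2$. Using it at the index $n-1$, and using $s_n-w_n=\alpha_ns_n$, we have

$$\|x_n-y_{n-1}\|\le\frac{\rho_{n-1}}{\sqrt{18}},\qquad \|s_n-x_{n+1}\|\le\sqrt2\,\rho_n+O(\alpha_n). \tag{21}$$

Consequently,

$$\begin{aligned}\|s_n-y_{n-1}\|^2-\|x_{n+1}-y_{n-1}\|^2&=\theta_n^2\|\Delta_n\|^2-\|\Delta_{n+1}\|^2+2\langle s_n-x_{n+1},x_n-y_{n-1}\rangle\\&\le\theta_n^2\|\Delta_n\|^2-\|\Delta_{n+1}\|^2+\tfrac23\rho_n\rho_{n-1}+O(\alpha_n)\rho_{n-1}\\&\le\theta_n^2\|\Delta_n\|^2-\|\Delta_{n+1}\|^2+\tfrac13\rho_n^2+\tfrac25\rho_{n-1}^2+O(\alpha_n^2).\end{aligned}$$

So (20) with $z=y_{n-1}$ gives

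$$\Phi_n(y_n)+t_n^2P_{n+1}\le\Phi_n(y_{n-1})+t_n^2P_n-(1-\theta_n^2)k_n-\tfrac1{10}t_n^2\rho_n^2+O(\alpha_n). \tag{22}$$

Next take $z=p_n$ in (20), multiply by $\gamma_n$, and use (10) and (16). This gives

$$E_{n+1}(p_n)-E_n(p_n)\le\gamma_n\big(2k_n-\|x_n-p_n\|^2-\Gamma_n\big)+O(\alpha_n). \tag{23}$$

Put $\widehat V_n=\Phi_n(y_{n-1})-m_n+t_n^2P_n+\frac12E_n(p_n)$. Adding half of (23) to (22), we get

$$V_{n+1}\le\widehat V_n-(1-\theta_n^2-\gamma_n)k_n-\tfrac1{10}t_n^2\rho_n^2-\tfrac{\gamma_n}2\big(\|x_n-p_n\|^2+\Gamma_n\big)+O(\alpha_n). \tag{24}$$

We now bound $V_{n+1}$ by the quantities subtracted in (24). From $1\le\ell_n\le t_n$,

$$E_{n+1}(p_n)=\|x_n-p_n\|^2+2\ell_n\langle x_n-p_n,\Delta_{n+1}\rangle+\ell_n\|\Delta_{n+1}\|^2\le2\|x_n-p_n\|^2+2t_n^2\|\Delta_{n+1}\|^2.$$

Also $\|\Delta_{n+1}\|^2\le\frac32\|\Delta_n\|^2+3\|s_n-x_{n+1}\|^2$. With (21), these yield

$$V_{n+1}\le\Gamma_n+\|x_n-p_n\|^2+3k_n+O(t_n^2\rho_n^2+\alpha_n).$$

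Add $\gamma_n/2$ times this inequality to (24). Since $t_n\ge4$, we have $1-\theta_n^2\ge3/t_n\ge3\gamma_n$, and therefore

$$1-\theta_n^2-\tfrac52\gamma_n\ge\tfrac16(1-\theta_n).$$

As $\gamma_n\to0$, it follows for large $n$ that

$$(1+\gamma_n/2)V_{n+1}+J_n\le\widehat V_n+O(\alpha_n). \tag{25}$$

It remains to compare $\widehat V_n$ with $V_n$. We have $\nu_n/\nu_{n-1}=(1+\xi_n)\tau_n/\tau_{n-1}$. By Lemma 3.1, the hypotheses of Lemma 2.3 hold, with $\eta_n\le\xi_n+O(|\tau_n-\tau_{n-1}|)$.

Split $\widehat V_n$ into two brackets as in (17). Lemma 2.3, with $y=y_{n-1}$ and $z=z_n$, compares the first brackets. The second bracket increases by $\xi_nt_{n-1}^2P_n$, hence by a factor of at most $1+2\xi_n$. After enlarging the summable sequence $\zeta_n$, we obtain

$$\widehat V_n\le(1+3\xi_n+\zeta_n)V_n+\zeta_n.$$

Together with (25), this proves (19).

The errors $\omega_n$ are not yet known to be summable, because the feedback might have cut the inertia so often that $\sum\alpha_n=\infty$. The next two claims rule this out.

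**Claim 4.** *Let $S_n=1+\sum_{j\le n}\alpha_j$ and $Z_n=\sum_{j\le n}\omega_j/\alpha_j$. Then*

$$V_{n+1}=O(\alpha_nZ_n),\qquad K_n=O(S_n),\qquad \sum_{j=N}^nJ_j=O(S_n). \tag{26}$$

The numbers $Q_i=A_{i-1}(\ell_{i-1}-1)=(A_i-\alpha_i)\ell_i$ lie in $[0,1]$, and $Q_{i+1}-Q_i=\gamma_i-A_i$. So for $N\le j\le n$,

$$\sum_{i=j}^n\gamma_i\ge\sum_{i=j}^nA_i-1.$$

Step 1 gives $\alpha_n/\alpha_j\ge\exp\big(-\frac1{10}\sum_{i=j}^nA_i\big)$. Since $\log(1+\gamma/2)\ge2\gamma/5$ on $[0,1]$, it follows that

$$\prod_{i=j}^n(1+\gamma_i/2)^{-1}\le e^{2/5}\Big(\frac{\alpha_n}{\alpha_j}\Big)^4.$$

On the other hand, $1+3\xi_i+\zeta_i\le(1+\xi_i)^3e^{\zeta_i}$, so

$$\prod_{i=j+1}^n(1+3\xi_i+\zeta_i)\le e^{\sum_i\zeta_i}\Big(\frac{\alpha_j}{\alpha_n}\Big)^3.$$

Iterate (19), absorbing the initial term into a constant multiple of $\omega_N>0$. This gives $V_{n+1}=O\big(\sum_{j=N}^n\omega_j\alpha_n/\alpha_j\big)$, which is the first bound in (26).

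For any sequence $X_j$ with $X_0=0$, summation by parts gives

$$\sum_{j=1}^n\alpha_j(X_j-X_{j-1})=\alpha_nX_n+\sum_{j=1}^{n-1}(\alpha_j-\alpha_{j+1})X_j. \tag{27}$$

All coefficients on the right are positive. For $X=Z$ the common value is $\sum_{j\le n}\omega_j=O(S_n)$. For $X=M$ it is $K_n-1$.

By (18), the first bound in (26) and $\xi_n\to0$, we have $\|\Delta_{n+1}\|^2/\alpha_{n+1}^2=O(Z_n)$. Since $Z_n$ is positive and increasing, $M_n=O(Z_n)$. Hence (27) gives $K_n=O(S_n)$.

Finally, summing (19) yields

$$\sum_{j=N}^nJ_j\le V_N+\sum_{j=N}^n\big[(3\xi_j+\zeta_j)V_j+\omega_j\big].$$

Here $V_j=O(\alpha_{j-1}Z_{j-1})=O(S_n)$ and $\xi_jV_j=O\big((\alpha_{j-1}-\alpha_j)Z_{j-1}\big)$. By (27) and $\sum\zeta_j<\infty$, the right side is $O(S_n)$.

**Claim 5.** *There is $c>0$ with $t_n\ge cn$ for all $n$.*

Let $I=\{j:\theta_j<1-2/t_j\}$. If $j\in I$, then $R/(K_jk_j)=\theta_j<1$. For $j\in I$ with $j\ge N$, this gives $1-\theta_j\le6K_jJ_j/R$. By (26),

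$$U_n:=\sum_{j\in I,\ j\le n}(1-\theta_j)=O(S_n^2).$$

Put $B_j=A_j/\alpha_j$. Then $B_1=1$, $B_j\le t_j$ and $B_j\ge1+\beta_jB_{j-1}$. Summing the last inequality gives

$$n\le B_n+\sum_{j=2}^n(1-\beta_j)B_{j-1}.$$

Moreover,

$$1-\beta_j\le\frac3{t_j}+(1-\theta_j)\mathbf 1_I(j),\qquad \frac{B_{j-1}}{t_j}\le t_{j-1}A_{j-1}=20(t_j-t_{j-1}).$$

Therefore

$$n\le(61+U_n)t_n=O(S_n^2t_n). \tag{28}$$

By (14), $S_n=O(\log n)$. So (28) gives $\alpha_n=O(n^{-2}\log^4n)$, and $S_n$ is in fact bounded. A second use of (28) proves the claim.

**Claim 6.** *Assertion (ii) holds.*

By Claim 5 and (14), $n^2\alpha_n$ lies between two positive constants. Hence $\sum\omega_n<\infty$, and Kronecker's lemma gives $\alpha_nZ_n\to0$. By (26), $V_n\to0$, the sequence $K_n$ is bounded, and $\sum J_n<\infty$. The last fact gives $\sum n^2\rho_n^2<\infty$.

By (18), $\Gamma_n\to0$ and $n\|\Delta_{n+1}\|\to0$. Thus $K_nk_n\to0$, so $\theta_n=1-2/t_n$ for large $n$. Finally, since $m_n\le\|u\|^2$ and $y_n\to u$,

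$$0\le\nu_nG(y_n)=\Gamma_n+m_n-\|y_n\|^2\le\Gamma_n+\|u\|^2-\|y_n\|^2\to0.$$

As $\nu_n=2\tau_nt_n^2$ is at least a positive multiple of $n^2$, we conclude that $G(y_n)=o(n^{-2})$. ∎

## 4 Examples

The comparisons in this section are analytic. No numerical experiments are reported.

**Example 4.1 (problems with a potential).** The following bifunctions satisfy the hypotheses on $f$ in Theorem 3.2(ii) whenever (1) has a solution.

(a) The Nash–Cournot test bifunction of [22] is $f(x,y)=\langle Px+Qy+q,y-x\rangle$, where $Q$ and $P-Q$ are symmetric positive semidefinite matrices. For $g(x)=\frac12\langle(P+Q)x,x\rangle+\langle q,x\rangle$,

$$g(y)-g(x)-f(x,y)=\tfrac12\langle(P-Q)(y-x),y-x\rangle\ge0.$$

(b) Let $\varphi,\chi:H\to\mathbb R$ be convex, with $\nabla\varphi$ Lipschitz and $\chi$ continuous. The monotone bifunction $\langle\nabla\varphi(x),y-x\rangle+\chi(y)-\chi(x)$ has the potential $\varphi+\chi$.

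(c) Let $C=H=\mathbb R^d$, let $Bx=b$ be a consistent linear system with $B\ne0$, and put

$$g(x)=\log(1+\|Bx-b\|^2),\qquad f(x,y)=\langle\nabla g(x),y-x\rangle.$$

The gradient is Lipschitz, and it is a monotone map multiplied by a positive function. So Condition 3.1 holds. The function $g$ is not convex, and $f$ is not monotone. However, $g$ is convex on $\{x:\|Bx-b\|\le1\}$, so it is a potential near $u$.

**Example 4.2 (conditions (2) prevent acceleration).** Fix $\delta>0$ and choose $q\ge2$ with $(1+\delta)(1-1/q)>1$. On $C=H=\mathbb R$, let $g(x)=|x-1|^q$ and $f(x,y)=g(y)-g(x)$. Steps 2 and 3 give $x_{n+1}=y_n=w_n-\tau_ng'(y_n)$.

Consider any infinite run whose parameters satisfy (2). By Remark 3.3, $x_n\to1$. Hence

$$x_{n+1}-x_n=-\alpha_n(1+o(1))-\tau_ng'(y_n).$$

Since $\sum\alpha_n=\infty$ and $\tau_n$ is bounded, summation forces $\sum|g'(y_n)|=\infty$. But $|g'|=qg^{1-1/q}$, so $g(y_n)=O(n^{-1-\delta})$ is impossible. On the same problem, Algorithm 3.1 with $\mu<1/9$ gives $g(y_n)=o(n^{-2})$.

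**Example 4.3 (the exponent 2 is optimal).** This is a weighted form of Nesterov's chain construction [15]. Let $C=H=\ell^2$, $r>1/2$ and $u^{(i)}=i^{-r}$. Put

$$g(x)=\tfrac12(x^{(1)}-1)^2+\tfrac12\sum_{i\ge2}\Big(x^{(i)}-\frac{u^{(i)}}{u^{(i-1)}}x^{(i-1)}\Big)^2,\qquad f(x,y)=\langle\nabla g(x),y-x\rangle.$$

This is a case of Example 4.1(b), with $g(u)=0$.

A *gradient-span method* starts at $0$ and stays in the span of the gradients it has evaluated. Algorithm 3.1 with $x_0=x_1=0$ is such a method, with two evaluations per iteration. After $N$ evaluations, its current point $x$ is supported on the first $N$ coordinates.

Put $e_0=1$ and $e_i=x^{(i)}/u^{(i)}$. Then $e_{N+1}=0$, and the Cauchy–Schwarz inequality gives

$$1=\Big(\sum_{i=1}^{N+1}(e_{i-1}-e_i)\Big)^2\le2g(x)\sum_{i=1}^{N+1}i^{2r}.$$

Thus $g(x)\ge\frac12(N+1)^{-2r-1}$. Since $r>1/2$ is arbitrary, no such method has a rate $O(N^{-2-\delta})$, with $\delta>0$ fixed, on all of these problems.

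**Example 4.4 (prescribed Nesterov coefficients can diverge).** Regard $C=H=\mathbb C$ as a real Hilbert space, and let $f(x,y)=\langle\mathrm ix,y-x\rangle$. This bifunction is monotone, and $u=0$. Take $\lambda_n=0$ and a small $\tau_1=\tau\le\mu$. Since $D_n\le\rho_n^2/2$, the step size stays equal to $\tau$.

Replace Step 1 by any prescribed sequences with $0<\theta_n\to1$ and $(0,1)\ni\alpha_n\to0$. Then

$$x_{n+1}=\kappa(1-\alpha_n)\big((1+\theta_n)x_n-\theta_nx_{n-1}\big),\qquad \kappa=1-\mathrm i\tau-\tau^2,\quad|\kappa|<1.$$

The map $z\mapsto\kappa(2-1/z)$ has a fixed point $z_*=1+\sqrt\tau e^{-\mathrm i\pi/4}+O(\tau)$. For small $\tau$ we have $|z_*|>1$, so the derivative $\kappa/z_*^2$ has modulus less than $1$.

Hence a small closed disc about $z_*$, disjoint from the closed unit disc, is invariant under the recursion for $x_n/x_{n-1}$ from some index $N$ on. The recursion for $x_n$ can be solved backwards, so some initial points give $x_{N-1}=1$ and $x_N=z_*$. For these points $|x_n|\to\infty$. By Theorem 3.2(i), Algorithm 3.1 converges on this problem from all initial points.

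## 5 Conclusions

A scalar feedback rule replaces conditions (2) in the inertial subgradient extragradient method, without adding any subproblem or evaluation of $f$. Strong convergence to the minimum-norm solution holds on the whole class covered by [22]. When $\mu<1/9$ and the bifunction has a potential near that solution, the rule settles by itself on parameters of Nesterov type, and the potential gap is $o(n^{-2})$. We have not optimized the constants $1/9$ and $1/20$.
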